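# Which Populations Settle? Equilibria and Convergence for Coevolving Actions and Opinions of Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets of agent types guarantee equilibrium and convergence in the game-theoretic model of coevolving actions and opinions. Networks are weighted, connected and undirected, agents update one at a time, and neither action has an intrinsic advantage. Each type has a scalar *index*. Equilibria exist on every network iff the index is common to all types or consensus is an equilibrium for every type. Random activation converges almost surely on every network iff the index is common or all types coordinate. Every fair activation sequence converges, on every network with opinion self-loops, iff the index is common. In particular, one agent who differs arbitrarily little from a population of identical, sufficiently strong anti-coordinators can destroy all Nash equilibria of a suitable network. Deciding whether this happens is NP-complete.

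## 1. Introduction

Opinion formation is commonly modeled by repeated averaging [1], and collective decisions by games on networks. For the latter, Ramazi, Riehl and Cao showed that diversity is no obstacle to settling down. On an undirected network, a population made only of coordinators, or only of anti-coordinators, reaches an equilibrium under asynchronous updates, whatever the individual thresholds [2]. Trouble arises when the two kinds are mixed: equilibria may then fail to exist [3], and deciding existence is NP-hard [4].

Coevolutionary models let opinions and decisions influence each other [5]. Dehghani Aghbolagh *et al.* formulated such a model as a game and proved convergence for identical coordinators [6]. Liang, Ye, Zino and Xia allowed each agent either to coordinate or to anti-coordinate, and analyzed populations of identical agents [7]. For heterogeneous coordinators, Raineri, Ye and Zino observed that the game is supermodular and proved convergence of controlled trajectories that start at consensus [8], [9]. These works leave open which heterogeneous populations are certain to settle, and whether the robustness found in [2] survives the exchange of opinions.

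We answer both questions for the model of [7] when neither action has an intrinsic advantage. Theorem 1 classifies all sets of agent types with respect to existence of equilibria, convergence under random activation, and convergence under every fair sequence. It is in the spirit of the classification of cost functions for weighted congestion games in [10].

The classification rests on two main results. First, arbitrary coordinators converge almost surely under random activation, even on directed networks with a strongly connected opinion layer. Second, whenever two types differ in one scalar index, a single agent of one type among agents of the other can make an undirected network behave like a directed cycle. Depending on the types, this produces oscillations, traps that no activation sequence escapes, or games without equilibria. So the robustness in [2] does not survive, even when all agents anti-coordinate. We also prove NP-completeness, and show that a difference $\delta$ in pressure between strong anti-coordinators first destroys equilibrium at population size $\Theta(1/\delta)$.

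Sections 2 and 3 fix the notation and the model. Section 4 gives the classification, and Sections 5 and 6 give the results behind it. Section 7 lists open problems. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation and Graph Theory

Inequalities between vectors are entrywise, and $\mathbf 1$ is the all-ones vector. Unless stated otherwise, a *network* on $\{1,\dots,n\}$ is a pair $(A,W)$ of symmetric, irreducible, row-stochastic matrices with $a_{ii}=0$. Actions are observed through $A$ and opinions are shared through $W$. Self-loops $w_{ii}>0$ are allowed.

### 2.2 Game Theory

A strategy is a *best response* if it maximizes a player's payoff given the strategies of the others. A *Nash equilibrium* (NE) is a profile of best responses. All strategies in this paper are pure.

## 3. Model

### 3.1 Payoff Function

Agent $i$ has an action $x_i\in\{-1,+1\}$ and an opinion $y_i\in[-1,1]$. The state is $z=(x,y)$. The *type* of $i$ is a triple $(\varepsilon_i,\lambda_i,\beta_i)\in\{-1,+1\}\times(0,1)^2$. The agent coordinates if $\varepsilon_i=+1$ and anti-coordinates otherwise. The payoff of [7], with advantage parameter $\alpha=0$, is

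$$
f_i=\frac{\varepsilon_i\lambda_i(1-\beta_i)}2\sum_j a_{ij}(1+x_ix_j)-\frac{(1-\lambda_i)\beta_i}2\sum_j w_{ij}(y_i-y_j)^2-\frac{\lambda_i\beta_i}2(y_i-x_i)^2 .
$$

**Definition 1.** Put $\mu_i=1-\lambda_i$. The *pressure* and the *index* of agent $i$ are

$$
\theta_i=\frac{\varepsilon_i(1-\beta_i)}{2\beta_i\mu_i},\qquad \eta_i=\lambda_i\theta_i .
$$

Up to sign and a constant factor, $\eta_i$ is a coefficient in the potential functions of [6], [7].

### 3.2 Update Rule

Define the *field* and the *residual* of agent $i$ by

$$
H_i(z)=\theta_i(Ax)_i+(Wy)_i,\qquad r_i(z)=\mu_i(Wy)_i+\lambda_ix_i-y_i .
$$

One agent is activated at each step. As in [7, Proposition 1], an activated agent $i$ moves to

$$
x_i'=\begin{cases}\operatorname{sgn}H_i(z)&\text{if }H_i(z)\ne0,\\ x_i&\text{if }H_i(z)=0,\end{cases}\qquad y_i'=\mu_i(Wy)_i+\lambda_ix_i' . \tag{1}
$$

A step with $x_i'\neq x_i$ is a *switch*. An *equilibrium* is a state fixed by all updates, and *convergence* means convergence to an equilibrium.

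Rule (1) maximizes $f_i$ minus a penalty proportional to $w_{ii}(y_i'-y_i)^2$. Hence every NE is an equilibrium, and the two notions coincide when $W$ has zero diagonal.

An activation sequence is *fair* if it contains every agent infinitely often. Activation is *random* if, for some $p>0$, each agent has conditional probability at least $p$ of being chosen at each step, given the past. Random activation is almost surely fair.

Let $\Lambda=\operatorname{diag}(\lambda_i)$, $M=I-\Lambda$, and

$$
y^*(x)=(I-MW)^{-1}\Lambda x,\qquad K=\sum_{k\ge0}\Lambda W(MW)^k\Lambda .
$$

The matrix $K$ is symmetric and nonnegative. The matrix $(I-MW)^{-1}$ has positive entries, and

$$
y-y^*(x)=-(I-MW)^{-1}r(x,y). \tag{2}
$$

The following reduction is standard (compare [6], [8]) and does not use symmetry.

**Lemma 1.**

(a) The equilibria are the states $(x,y^*(x))$ with $x_i[\eta_i(Ax)_i+(Kx)_i]\ge0$ for all $i$.

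(b) Under a fair sequence, a trajectory converges iff it has finitely many switches. If $x(t)\le\bar x$ for all large $t$, then $\limsup y(t)\le y^*(\bar x)$.

*Proof.* A state is fixed iff $r=0$ and $x_iH_i\ge0$ for all $i$. Multiplying by $\lambda_i$ gives (a).

With $x$ held fixed, opinion updates preserve order and do not increase $\|y-y^*(x)\|_\infty$. They shrink this distance by a factor $\max_i\mu_i$ each time all agents have been activated. Comparison with the process held at $\bar x$ gives the bound in (b). If $x(t)$ is eventually equal to $x$, then $y(t)\to y^*(x)$, and $x_iH_i\geq0$ passes to the limit along the activations of $i$. The converse is immediate. ∎

## 4. Results for General Populations

### 4.1 Classification

For a nonempty set $\mathcal T$ of types, consider all populations, of any size, whose types belong to $\mathcal T$. We study three guarantees.

- **(E)** An equilibrium exists on every network.
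- **(R)** On every network and from every initial state, random activation converges almost surely.
- **(F)** On every network with all $w_{ii}>0$ and from every initial state, every fair sequence converges.

**Theorem 1.** *For every such $\mathcal T$:*

1. *(E) holds iff all types have the same index, or all satisfy $\theta\ge-1$.*
2. *(R) holds iff all types have the same index, or all coordinate.*
3. *(F) holds iff all types have the same index.*

*Proof.* A common index gives (R) and (F), and hence (E), by Proposition 1 below. If all $\theta_i\ge-1$, then $(\mathbf 1,\mathbf 1)$ is an equilibrium, because there $H_i=\theta_i+1$. If all types coordinate, (R) is Theorem 2.

Suppose the index is not constant on $\mathcal T$. Then every type has a companion in $\mathcal T$ with a different index. Apply Theorem 3 with an arbitrary host type to refute (F), an anti-coordinating one to refute (R), and one with $\theta<-1$ to refute (E). ∎

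**Remark 1.** For an anti-coordinator, $\theta\ge-1$ reads $2\beta(1-\lambda)\ge1-\beta$. Apart from the boundary case, this is the consensus condition of [7, Theorem 5]. When indices differ, it is therefore necessary for equilibria *of any kind* to be guaranteed.

### 4.2 Common and Nearly Common Index

The next result adapts the potential argument of [6], [7], [11].

**Proposition 1.**

(a) *If some $\eta$ satisfies $|\eta_i-\eta|<\lambda_i^2w_{ii}/4$ for all $i$, then every fair sequence converges.*

(b) *If all indices are equal, then random activation converges almost surely, with or without self-loops.*

*Proof.* See Appendix A. ∎

Self-loops cannot be dropped from (F). The following example also shows that [7, Theorem 4], as stated in the preprint, needs an additional hypothesis.

**Example 1.** Place three identical agents with $\theta\le-1$ on the triangle $A=W=\frac12(\mathbf 1\mathbf 1^\top-I)$. Put $q=\mu/2$ and $Y=\lambda(1-q)/(1+q)$. Let $\rho\in(-1,0)$ solve $\rho^2=(q+q^2)\rho+q^2$, and set $e_k=-c\rho^k$ with $c>0$ small.

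Start from $(x_2,y_2)=(1,Y+e_0)$ and $(x_3,y_3)=(-1,-Y+e_1)$, and repeat the activations $1,2,1,3$. By induction, agents 2 and 3 never switch, and their new opinions are $Y+e_2,\,-Y+e_3,\dots$ in turn. Agent 1 meets the fields $(e_k+e_{k+1})/2$, which alternate in sign, so it switches forever.

## 5. Results for Coordinating Agents

**Theorem 2.** *Suppose that all agents coordinate, with arbitrary individual parameters. Let $A$ and $W$ be row stochastic, not necessarily symmetric, with $W$ irreducible. Then random activation converges almost surely from every initial state.*

*Proof.* See Appendix B. ∎

**Remark 2.** Supermodularity was suggested in [8] as a route to asynchronous convergence. The classical result, however, gives best-response paths to equilibrium in finite games where all players but one have scalar strategies [12]. Here one update can raise an action while lowering an opinion, and fields can approach a tie without reaching it. Our proof borrows the classical idea of moving first down and then up, and deals with these two obstacles.

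## 6. Results for Agents with Different Indices

### 6.1 Failure of Convergence and of Existence

In Lemma 1(a), agent $j$ affects agent $i$ through two channels, $\eta_ia_{ij}$ and $K_{ij}$. Without the second, indices of the same sign could be divided out. With it, the division makes one channel reciprocal only by breaking the reciprocity of the other. One agent is enough to exploit this.

**Theorem 3.** *Let a host type, with parameters $\lambda,\theta,\eta$, and a deviant type have different indices. Each of the following occurs on some network with exactly one deviant, all other agents being hosts.*

1. *Some initial state and some periodic fair sequence produce infinitely many switches. The network can be chosen with $A=W$, or with all $w_{ii}>0$.*
2. *If the hosts anti-coordinate, there is an initial state from which every fair sequence produces infinitely many switches. If $\theta<-\lambda$, one can take $A=W$.*
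3. *If $\theta<-1$, there is no equilibrium, and one can take $A=W$.*

*Proof.* See Appendix D, which uses the constructions of Appendix C. ∎

By Lemma 1(a), the absence of equilibria persists under small changes of the weights and parameters.

### 6.2 Complexity

A complete description of the equilibria is proposed as a goal in [7]. For heterogeneous agents, even the existence question is hard.

**Theorem 4.** *Fix rational host and deviant types with different indices and host pressure $\theta<-1$. Deciding whether a network with rational weights has a NE is NP-complete, already for $A=W$ and exactly one deviant.*

*Proof.* See Appendix E. ∎

### 6.3 Size of the Smallest Counterexample

**Theorem 5.**

1. *An equilibrium exists whenever some $\eta$ satisfies $|\eta_i-\eta|\le\lambda_i^2\sum_j\mu_jw_{ij}^2$ for all $i$.*
2. *Take two types with the same $\lambda$ and with pressures $\theta<-1$ and $\theta-\delta$, where $0<\delta\le1$. Let $n^*$ be the least size of a population of these types, in any proportion, that has no equilibrium on some network. Then*
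$$
2\lambda(1-\lambda)/\delta<n^*\le C_\theta/\delta ,
$$
*where $C_\theta$ depends only on $\theta$.*

*Proof.* See Appendix F. ∎

## 7. Conclusion

A guarantee that holds on all networks can come only from a common index, from coordination by everyone, or from the existence of consensus. Theorem 1 states exactly what each provides. The counterexamples are built for the given types, so they do not describe typical networks.

Three questions remain open: the classification for $\alpha>0$; the exact form of (R) when only networks with $A=W$ are admitted; and the speed of convergence in Theorem 2.

## Appendix A. Proof of Proposition 1

Consider the bounded function

$$
\Phi(z)=\frac\eta2x^\top Ax+\frac12y^\top Wy-\sum_j\frac{(y_j-\lambda_jx_j)^2}{2\mu_j}.
$$

Let the activation of $i$ change its action by $\Delta x$. Its opinion then changes by $\Delta y=r_i+\lambda_i\Delta x$, and the last term of $\Phi$ changes by $r_i^2/(2\mu_i)-r_i(Wy)_i$. Therefore

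$$
\Delta\Phi=\lambda_iH_i\Delta x+(\eta-\eta_i)(Ax)_i\Delta x+\frac{r_i^2}{2\mu_i}+\frac{w_{ii}}2(\Delta y)^2 ,
$$

where $H_i\Delta x\ge0$.

(a) Steps without a switch do not lower $\Phi$. At a switch, $\max(|r_i|,|\Delta y|)\ge\lambda_i$, so $\Delta\Phi\ge\frac12w_{ii}\lambda_i^2-2|\eta-\eta_i|>0$. Hence switches are finite in number, and Lemma 1(b) applies.

(b) Take $\eta$ to be the common index, so that $\Delta\Phi\ge r_i^2/2$. For each $\rho>0$, agent $i$ is thus activated only finitely often while $|r_i|\ge\rho$. The conditional Borel–Cantelli lemma gives $r(z(t))\to0$ almost surely. By (2), $y(t)-y^*(x(t))\to0$.

For any $j\ne i$, a switch of $i$ leaves $y_j$ unchanged and moves $y_j^*(x)$ by a fixed nonzero amount. So there are only finitely many switches. ∎

## Appendix B. Proof of Theorem 2

Since $\theta_i>0$, each $H_i$ is nondecreasing in $z$.

Call a set of states *recurrent* if the trajectory visits it infinitely often. For Borel sets, write $\mathcal X\rightsquigarrow\mathcal Y$ if there is $L$ such that every state of $\mathcal X$ is led into $\mathcal Y$ by some sequence of at most $L$ activations. That sequence is followed with conditional probability at least $p^L$. By Lévy's zero–one law, almost surely, if $\mathcal X$ is recurrent then so is $\mathcal Y$.

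We use only a fixed countable family of such pairs. Fix a fair realization for which all these implications hold.

**Step 1: justified states.** Call agent $i$ *justified* if $x_i=-1$ or

$$
\theta_i(Ax)_i+(y_i-\lambda_i)/\mu_i\ge0 .
$$

By (1), an agent is justified right after its activation. Only a downward switch can make another agent unjustified. Let $\mathcal J_x$ be the set of states with action vector $x$ in which all agents are justified.

From any state, repeatedly activate an unjustified agent. Each step either is a downward switch, which happens at most $n$ times, or reduces the number of unjustified agents. So $\bigcup_x\mathcal J_x$ is reached in boundedly many steps, and is recurrent. Let $\bar x$ be maximal among the vectors $x$ for which $\mathcal J_x$ is recurrent.

**Step 2: a barrier.** Call $\hat z$ a *barrier* if $r(\hat z)\le0$, and $H_i(\hat z)\le0$ whenever $\hat x_i=-1$. By (1), the set $\{z\le\hat z\}$ is then invariant.

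For $\rho>0$, let $\mathcal J_x^\rho$ consist of the states of $\mathcal J_x$ in which every $r_i\le\rho$, and $H_i\le0$ whenever $x_i=-1$. Starting in $\mathcal J_x$, repeatedly activate an agent that violates one of these conditions.

A justified agent with $x_i=+1$ has $H_i\ge r_i/\mu_i$, so no downward switch occurs. Hence there are at most $n$ switches, and every other step raises $\sum_jy_j$ by more than $\rho$. Thus

$$
\mathcal J_x\rightsquigarrow\bigcup_{x'\ge x}\mathcal J_{x'}^\rho .
$$

By maximality, $\mathcal J_{\bar x}^{1/k}$ is recurrent for every $k$. Compactness gives times $t_k\to\infty$ such that $z(t_k)\in\mathcal J_{\bar x}$ and $z(t_k)$ tends to a barrier $(\bar x,\bar y)$. Put $y^*=y^*(\bar x)$. By (2), $y^*\le\bar y$, so $(\bar x,y^*)$ is also a barrier.

**Step 3: getting below a barrier.** Put

$$
c=\min_i\lambda_i,\qquad\omega=\min\{\mu_iw_{ij}:w_{ij}>0\},\qquad c_m=c(\omega/2)^m .
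$$

For a compact set $\mathcal C$ of barriers, let $\mathcal X(\mathcal C)$ consist of the states such that, for some $\hat z\in\mathcal C$ and some $i$,

$$
x\le\hat x,\qquad y\le\hat y+c_n\mathbf 1,\qquad y_i\le\hat y_i-c .
$$

Let $\mathcal Y(\mathcal C)$ consist of the states below some member of $\mathcal C$. Both sets are compact. We claim that $\mathcal X(\mathcal C)\rightsquigarrow\mathcal Y(\mathcal C)$.

By irreducibility, list the agents as $i_0=i,i_1,\dots,i_{n-1}$ so that each agent after the first puts positive $W$-weight on an earlier one. Activate $i_1,\dots,i_{n-1}$ in turn. Inductively, when $j=i_m$ is activated,

$$
\mu_j\big(W(y-\hat y)\big)_j\le-\omega c_{m-1}+c_n\le-c_m .
$$

Hence $H_j(z)<H_j(\hat z)$, the action of $j$ stays at most $\hat x_j$, and its new opinion is at most $\hat y_j-c_m$. This proves the claim.

We apply it only when $\mathcal C$ is the set of all barriers with a given action vector, or a single barrier $(x,y^*(x))$. There are finitely many such sets.

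**Step 4: conclusion.** Suppose that the set $S$ of agents who switch infinitely often is nonempty. Let $t_k'\ge t_k$ be the first time at which a switch occurs, and put $\rho_k=\|y(t_k)-\bar y\|_\infty\to0$. Updates without a switch preserve the bounds

$$
y^*-\rho_k\mathbf 1\le y(t)\le\bar y+\rho_k\mathbf 1\qquad(t_k\le t\le t_k'). \tag{3}
$$

All agents are justified at $t_k'$. By maximality of $\bar x$, the switch at $t_k'$ is downward for large $k$. The switching agent $i$ then gets an opinion at most $\bar y_i+\rho_k-2\lambda_i$.

Step 3 now shows that the trajectory falls below some barrier with action vector $\bar x$. So eventually $x(t)\le\bar x$. It follows that $\bar x_i=+1$ on $S$ and, by Lemma 1(b), that $\limsup y(t)\le y^*$.

Every sufficiently late downward switch therefore ends in $\mathcal X(\{(\bar x,y^*)\})$. By Step 3 again, eventually $z(t)\le(\bar x,y^*)$. Each $i\in S$ still switches upward afterwards, so $H_i(\bar x,y^*)>0$.

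For large $k$, the agent $i$ that switches downward at $t_k'$ belongs to $S$. Yet (3) gives $H_i(z(t_k'))\ge H_i(\bar x,y^*)-\rho_k>0$, a contradiction. So $S$ is empty, and Lemma 1(b) finishes the proof. ∎

## Appendix C. Two Constructions

Host parameters carry no subscript. Fix $\sigma\in\{0,1\}$ and put

$$
c_{ij}=\eta_i+\sigma\lambda_i\lambda_j .
$$

The choice $\sigma=1$ will give $A=W$.

### C.1 Prescribing the Fields

Take a finite set of *core* agents, consisting of one deviant and some hosts. Suppose we are given the following data on the core:

- a symmetric nonnegative matrix $U$ with zero diagonal;
- finitely many nonzero nonnegative vectors $v^\ell$;
- a vector $b$ that has zero sum and vanishes at the deviant.

We shall make the core fields approximately proportional to

$$
F_i(x)=\sum_jc_{ij}u_{ij}x_j+\sum_\ell v_i^\ell\,(v^\ell\cdot x)+b_i .
$$

All remaining agents are hosts, grouped in *cells* of size $\nu$ with a reference action pattern $\chi$.

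- If $\theta>-1$, let $\nu=4$, $\chi=(1,1,-1,-1)$ and $\xi=1$. Members 1, 2 are partners, as are members 3, 4.
- If $\theta\le-1$, let $\nu=2$, $\chi=(1,-1)$ and $\xi=-1$. The two members are partners.

In both cases $\chi$ has zero sum, and the entries of two partners have product $\xi$. Put

$$
Y=\frac{\lambda}{1-\xi\mu},\qquad\gamma=\xi(\theta+Y)>0,\qquad\kappa=\frac{\nu\mu}\lambda,\qquad b_i'=\frac{\kappa b_i}{\nu\lambda(\theta+Y)} .
$$

For small $\tau>0$, define symmetric weights as follows. All other weights are zero.

1. Between core agents, $a_{ij}=\kappa\tau^2u_{ij}$ and $w_{ij}=\sigma a_{ij}$.
2. For each $\ell$ there is a *relay cell*. Core agent $i$ has weight $\tau v_i^\ell/\lambda_i$ to each of its members, in both layers.
3. There is one *reference cell*. Core agent $i$ has weight $\tau^2(1+\|b'\|_\infty+b_i'\chi_j)$ to its $j$th member, in both layers.
4. There are $\lceil\tau^{-3}\rceil$ *padding cells*. In each layer, the weight still missing from a core row is divided equally among all their members.
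5. In a given layer, the members of a cell now have a common total weight $d$ toward the core. For the reference cell this uses $\sum_ib_i'=0$. Partners are joined with weight $1-d$.

This is a network with zero diagonals, and $A=W$ if $\sigma=1$. We have $d=O(\tau)$ for every cell, and $d=O(\tau^2)$ for the reference cell.

Call a state *regular* if every cell plays $\chi$ or $-\chi$ and the reference cell plays $\chi$. Call it *settled* if, in addition, $|r_j|\le\tau^3$ for all cell members and $|y_i-\lambda_ix_i|\le\tau$ for all core agents.

**Lemma 2.** *For all sufficiently small $\tau$:*

(a) *In a settled state, $\lambda_iH_i=\kappa\tau^2(F_i(x)+O(\tau))$ for each core agent $i$.*

(b) *Starting from a settled state, no cell member ever switches.*

(c) *Every regular state $(x,y^*(x))$ is settled. Moreover, there is $T$ such that, from any settled state, activating one core agent and then sweeping $T$ times through all cell members gives a settled state.*

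(d) *If $\theta<-1$ and $z$ is an equilibrium, then $z$ or $-z$ is a regular equilibrium.*

*These statements remain true with $(1-\tau^3)W+\tau^3I$ in place of $W$. For fixed types, the implied constants and the required size of $1/\tau$ are polynomial in the core size, the number of relays and the largest absolute entry of the data.*

*Proof.* Consider a regular state with $|r_j|\le\tau^3$ on the cells.

For a cell member $j$ with partner $j'$, put $e_j=y_j-Yx_j$. Since $Yx_j=\lambda x_j+\mu Yx_{j'}$, we have $|e_j|\le\mu|e_{j'}|+2d+\tau^3$. Hence

$$
|e_j|\le(2d+\tau^3)/\lambda . \tag{4}
$$

Let $C$ be a relay or padding cell. Write $w_{iC}$ for the weight from core agent $i$ to each of its members, and $S_C$ for the sum of its opinions. Its actions sum to zero, so it contributes nothing to $(Ax)_i$. Summing its residuals gives

$$
(\lambda+\mu d)S_C=\nu\mu\sum_{i\in\text{core}}w_{iC}y_i+O(\tau^3). \tag{5}
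$$

So the padding cells together contribute $O(\tau^3)$ to $(Wy)_i$, and each relay contributes $O(\tau^2)$. The remaining weights in a core row are $O(\tau^2)$. Consequently

$$
(Wy)_i=O(\tau^2)\quad\text{for every core agent }i. \tag{6}
$$

(a) Now also $y_j=\lambda_jx_j+O(\tau)$ on the core. Up to errors $O(\tau^3)$, the contributions to $\lambda_iH_i$ are the following.

- The core contributes $\kappa\tau^2\sum_jc_{ij}u_{ij}x_j$.
- Relay $\ell$ contributes $\kappa\tau^2v_i^\ell(v^\ell\cdot x)$, because (5) gives $S_C=\kappa\tau\,v^\ell\cdot x+O(\tau^2)$.
- By (4), the reference cell contributes $\lambda_i\nu\tau^2b_i'(\theta_i+Y)=\kappa\tau^2b_i$. For the deviant both sides vanish.

(b) By (4), initially $|e_j|\le\gamma/2$ on all cells. While this bound holds and the cell actions are unchanged,

$$
x_jH_j\ge\xi(\theta+Y)-\gamma/2-O(\tau)>0,
$$

whatever the core does. An update of $j$ therefore keeps its action and gives $|e_j|\le\mu(\gamma/2+O(\tau))\le\gamma/2$.

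(c) By (6), $|y_i-\lambda_ix_i|\le\tau$ holds on the core when $y=y^*(x)$. It also holds for a core agent that has just been activated in a settled state. During the sweeps no action changes, by (b). The contraction argument of Lemma 1, with the core held fixed, drives the cell residuals to zero at a uniform geometric rate.

(d) If two partners play the same action, then $x_jH_j\le\theta(1-2d)+1<0$. So every cell plays $\pm\chi$ at an equilibrium. Finally, $-z$ is an equilibrium whenever $z$ is.

The self-loops change each $(Wy)_i$ by at most $2\tau^3$, which the estimates absorb. Every error term above is bounded by a polynomial of fixed degree in the stated quantities. ∎

### C.2 Removing Self-Reinforcement

A relay couples agents symmetrically, but it also couples each of them to itself. We remove this effect by using blocks of agents with evenly spaced biases.

A *circuit* is a finite set of nodes, each of which is a *single* or a *block*. One single has the deviant type, and all other nodes have the host type. The circuit carries symmetric nonnegative matrices $\bar U$ and $P$ with zero diagonals, where $p_{gh}=0$ unless $g$ or $h$ is a block. Put

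$$
G_g(s)=\sum_h(c_{gh}\bar u_{gh}+p_{gh})s_h .
$$

Node $g$ will consist of core agents numbered $1,\dots,N_g$, with $N_g=1$ for a single and $N_g=N$ for a block. Let $n_g$ be the number of them that play $+1$, and let $s_g=2n_g/N_g-1$ be their mean action.

**Lemma 3.** *Every circuit has a network as in Lemma 2 with the following properties.*

(a) *In a settled state, if $G_g(s)\ge1$, then the members $k\le n_g+1$ of $g$ have positive field. If $G_g(s)\le-1$, then the members $k\ge n_g$ have negative field.*

(b) *At a regular equilibrium, $|G_g(s)|\ge1$ implies $s_g=\operatorname{sgn}G_g(s)$.*

(c) *If a sign vector $s$ satisfies $s_gG_g(s)\ge1$ for all $g$, then an equilibrium exists.*

*Proof.* Set $u_{ij}=\bar u_{gh}/(N_gN_h)$ for $i\in g$ and $j\in h$. For each unordered pair $\{g,h\}$ with $p_{gh}>0$, name its ends so that $h$ is a block. Introduce a relay vector equal to $\zeta/N_g$ on $g$, to $p_{gh}/(\zeta N_h)$ on $h$, and to zero elsewhere.

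This relay adds $p_{gh}s_h+\zeta^2s_g$ to $N_gF_i$ for $i\in g$. It adds $p_{gh}s_g+(p_{gh}/\zeta)^2s_h$ to $N_hF_j$ for $j\in h$. Let $\pi_g$ be the total self-coefficient produced at node $g$. Choose first $\zeta>0$ small and then $N$ large, so that $\pi_g/N_g\le1/4$ at every node.

Give the $k$th member $i$ of $g$ the bias

$$
b_i=-\frac{\pi_g}{N_g}\left(\frac{2k-1}{N_g}-1\right).
$$

These biases vanish on singles and sum to zero on each block. We obtain

$$
N_gF_i=G_g(s)+\frac{\pi_g}{N_g}\big(2(n_g-k)+1\big).
$$

Choose $\tau$ so that $N$ times the $O(\tau)$ error in Lemma 2(a) is at most $1/4$. This proves (a).

A regular equilibrium is settled, by Lemma 2(c). If $n_g<N_g$, some member $k\le n_g+1$ plays $-1$. If $n_g>0$, some member $k\ge n_g$ plays $+1$. So (a) implies (b).

For (c), let all members of $g$ play $s_g$, let all cells play $\chi$, and take $y=y^*(x)$. By (a) and Lemma 2(b), no agent switches. ∎

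## Appendix D. Proof of Theorem 3

Take a circuit with the deviant as node 0 and with two blocks, 1 and 2. Put $\Delta=\eta_0-\eta\ne0$, so that $c_{0g}-c_{g0}=\Delta$ for $g=1,2$. Choose $\bar u_{01},\bar u_{02}\ge0$ with

$$
\Delta(\bar u_{02}-\bar u_{01})=3 .
$$

Choose an integer $E\ge1$ so large that the three numbers

$$
p_{01}=E+1-c_{10}\bar u_{01},\qquad p_{02}=E-1-c_{20}\bar u_{02},\qquad B=E+1+\Delta\bar u_{01}
$$

are nonnegative. The blocks are coupled in one of two ways. The *positive ring* has $p_{12}=E$ and $\bar u_{12}=0$. The *negative ring*, available when $c_{12}<0$, has $p_{12}=0$ and $\bar u_{12}=E/|c_{12}|$. With the corresponding sign,

$$
G_1=(E+1)s_0\pm Es_2,\qquad G_2=\pm Es_1+(E-1)s_0,\qquad G_0=(B+1)s_2+Bs_1 . \tag{7}
$$

In each expression, the first coefficient exceeds the second by one in absolute value. Influence therefore runs along the directed cycle $0\to1\to2\to0$.

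*Item 1.* Use the positive ring with $\sigma=1$, adding the self-loops of Lemma 2 if they are required. Start in a settled state with $(s_0,s_1,s_2)=(+,-,-)$, and consider the cycle

$$
(+,-,-)\to(+,+,-)\to(-,+,-)\to(-,+,+)\to(-,-,+)\to(+,-,+)\to(+,-,-).
$$

At each arrow one node $g$ copies its predecessor. By (7), $G_g$ has the required sign and magnitude at least 1, and it does not depend on $s_g$.

Activate the members of $g$ in increasing order to raise it, or in decreasing order to lower it. After each activation, perform the $T$ sweeps of Lemma 2(c). By Lemma 3(a), every activated member switches. The resulting sequence is periodic and fair.

*Item 2.* Take $\sigma=0$, so that $c_{12}=\eta<0$. If $\theta<-\lambda$, we may instead take $\sigma=1$, since then $c_{12}=\lambda(\theta+\lambda)<0$. Use the negative ring.

At a regular equilibrium $s_0=\pm1$, and Lemma 3(b) with (7) gives in turn

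$$
s_1=s_0,\qquad s_2=-s_1,\qquad s_0=s_2 .
$$

This is impossible. A trajectory that starts in a settled state stays regular, by Lemma 2(b). So it cannot converge, and by Lemma 1(b) every fair sequence produces infinitely many switches.

*Item 3.* Use the negative ring with $\sigma=1$. It has no regular equilibrium, so by Lemma 2(d) it has no equilibrium. ∎

## Appendix E. Proof of Theorem 4

At a NE we have $y=y^*(x)$. Given $x$, one can compute this vector and check each agent's best response in polynomial time. So the problem is in NP.

For hardness, take a 3-SAT formula with $m\ge1$ clauses, each with three distinct literals [13]. Start from the negative ring with $\sigma=1$. Since $c_{gh}<0$ between host nodes, any two of them can be given a symmetric coupling $-J$ through $\bar U$. Call this a link of strength $J$.

Add one single for each literal and each clause, an output single $o$, and two singles $\mathsf T,\mathsf F$. With $D=E+1$, add these links:

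| Link | Strength |
|---|---|
| block 1 to each of $o$ and $\mathsf T$ | $D$ |
| $o$ to each clause | $D+1$ |
| $o$ to $\mathsf T$ | $(m-1)(D+1)$ |
| each clause to each of its literals | $D+2$ |
| each clause to $\mathsf T$ | $2(D+2)$ |
| each literal to its negation, and $\mathsf T$ to $\mathsf F$ | one more than the total strength of all the links above |

Suppose that an equilibrium exists. By Lemma 2(d) there is a regular one. By Lemma 3(b), the two ends of each link in the last row have opposite values. The conclusion of Lemma 3(b) is invariant under $s\mapsto-s$, so we may assume $s_{\mathsf T}=1$. Declare a literal $\ell$ true if $s_\ell=1$.

For a clause $C$ and for the output,

$$
G_C=-(D+2)\Big(\sum_{\ell\in C}s_\ell+2\Big)-(D+1)s_o,\qquad G_o=-(D+1)\Big(\sum_Cs_C+m-1\Big)-Ds_1 .
$$

Hence $s_C=-1$ iff $C$ is satisfied, and $s_o=1$ iff all clauses are satisfied. The only change to (7) is an extra term $-D(s_o+1)$ in $G_1$. If $s_o=-1$, that term vanishes and the contradiction of Appendix D applies. So the formula is satisfiable.

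Conversely, encode a satisfying assignment in the literals, and set

$$
s_{\mathsf T}=s_o=s_0=s_2=1,\qquad s_{\mathsf F}=s_1=-1,\qquad s_C=-1\ \text{ for all }C .
$$

Then $s_gG_g\ge1$ at every node, and Lemma 3(c) gives an equilibrium. The diagonals are zero, so equilibria and NEs coincide.

The numbers $E,\zeta,N$ can be taken rational and dependent only on the types, and all strengths are $O(m)$. By Lemma 2, $1/\tau$ can be taken to be a polynomially bounded integer. The network is therefore computable in polynomial time. ∎

## Appendix F. Proof of Theorem 5

*Item 1.* Let $x$ maximize $x^\top(\eta A+K)x$ over $\{-1,1\}^n$. Comparing $x$ with the vector obtained by reversing $x_i$ gives $x_i((\eta A+K)x)_i\ge K_{ii}$. Since $K_{ii}\ge\lambda_i^2\sum_j\mu_jw_{ij}^2$,

$$
x_i[\eta_i(Ax)_i+(Kx)_i]\ge K_{ii}-|\eta_i-\eta|\ge0 .
$$

Lemma 1(a) applies.

*Item 2.* The two indices differ by $\lambda\delta$, and $\sum_jw_{ij}^2\ge1/n$. Item 1, with $\eta$ the midpoint of the indices, gives the lower bound.

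For the upper bound, put $k_i=-1/\theta_i$. This equals $k=-1/\theta\in(0,1)$ for the first type and $k-\delta'$ for the second, where

$$
\delta'=\frac{\delta}{|\theta|(|\theta|+\delta)} .
$$

Let $q=\lceil4/\delta'\rceil+1$. Let $n$ be the least integer with $n\ge20q/(1-k)$ and $n-3q-1$ even. Then $n\le C_\theta/\delta$.

Take $W=\frac1n\mathbf 1\mathbf 1^\top$, and $a_{ij}=(k+L_{ij})/n$ for $i\ne j$. The matrix $L$, defined below, is symmetric and nonnegative, with zero diagonal and row sums $R=n-k(n-1)\ge20q$.

Write $X=\sum_jx_j$. At an equilibrium the mean opinion is $X/n$, because $\lambda$ is common. Thus

$$
nk_iH_i=kx_i-(Lx)_i-(k-k_i)X . \tag{8}
$$

The population has one leader, $2q$ followers and $q$ observers, and the remaining agents are grouped in pairs. Only the observers have the second type. In $L$, the leader has weight 1 to each follower and weight 3 to each observer.

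Each of these $3q+1$ agents spreads the rest of its row sum evenly over the paired agents. There are at least $4(3q+1)$ paired agents, so each receives the same total, which is at most $R/4$. The remainder of its row sum goes to its partner.

Suppose that an equilibrium exists. If two partners agreed, (8) would give $nk_ix_iH_i\le k-R/2<0$ for them. So partners disagree, and the pairs cancel from $X$ and from the fields of the other agents.

By symmetry, let the leader play $+1$. We evaluate (8) three times.

- For a follower it equals $kx_i-1<0$. So all followers play $-1$, and $X\le1-q$.
- For an observer it is then at least $-k-3+\delta'(q-1)>0$. So all observers play $+1$.
- For the leader it therefore equals $k+2q-3q<0$.

The last inequality contradicts the leader's action. ∎
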